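\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ub}{\bar u}
\newcommand{\kh}{\widehat\kappa}
\newcommand{\Prec}{\operatorname{prec}}

\title{The precisions of a split preconditioner multiply:\\ a backward stable variant of FGMRES and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a preconditioner $P$ is applied with a relative error $\varepsilon_L$ in its input and $\varepsilon_R$ in its output, as happens when LU factors are stored and applied in low precisions. Left-preconditioned GMRES can then fail once $\varepsilon_L\kappa(P)\ge2$, and right-preconditioned FGMRES once $\varepsilon_R\kappa(P)\ge2$. We show that the intrinsic limit is set by the product $\varepsilon_L\varepsilon_R\kappa(P)$. Assume that this product and the two errors are small, relative to the cycle length, and that the problem is not too ill-conditioned for the working precision. Then a variant of restarted FGMRES converges like exact GMRES with a nearby preconditioner. With sufficiently long cycles, it attains a backward error of the order of the working precision for the original system. The bounds are a priori and allow nonsymmetric matrices and worst-case errors. When the product equals one, no deterministic transpose-free black-box method is guaranteed to reduce the residual with fewer than $n-2$ matrix-vector products. As an application, LU factors can be stored and applied with half the digits used to compute them, up to terms depending on $n$ and on the conditioning of the unit triangular factors.
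\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be nonsingular, with no symmetry assumed, and let
\begin{equation}\label{eq:sys}
Ax=b
\end{equation}
be solved by GMRES or flexible GMRES (FGMRES) \cite{Saad} with a nonsingular preconditioner $P=M_LM_R$. Storing and applying $P$ often dominates the cost. One would therefore like to know how few digits it needs, and whether it should be placed on the left, on the right, or on both sides of $A$.

Arioli, Duff, Gratton, and Pralet \cite{ADGP} and Arioli and Duff \cite{AD} established the stability of FGMRES for certain LU preconditioners. Carson and Dau\v{z}ickait\.e \cite{CD} treated general split preconditioners in four precisions: $u_A$ for products with $A$, $u_L$ and $u_R$ for solves with $M_L$ and $M_R$, and $u$ for everything else. Their backward error bound contains $u_L$ and the norm of the computed flexible basis. For triangular solves it requires $u_R\kappa(M_R)<1$. They observed that this requirement is not necessary in their experiments, and suggested right-preconditioning when low precision is the priority. Further analyses of attainable accuracy appear in \cite{BHMV,BLMV}, and of GMRES-based refinement in \cite{five,CH}. G\"uttel and Nyman \cite{GN1,GN2} obtained convergence rates for FGMRES with sufficiently accurate inner solves. To our knowledge, the existing convergence guarantees for general nonsymmetric systems ask that the precision of the solves resolve the condition number of the preconditioner.

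We show that the two solves can share this burden. If they contribute relative errors $\varepsilon_L$ and $\varepsilon_R$ in the sense of \eqref{eq:model} below, the quantity that matters is
\begin{equation}\label{eq:mu}
\mu=\max\Big\{\varepsilon_L,\ \varepsilon_R,\ \sqrt{\varepsilon_L\varepsilon_R\,\kappa(P)}\Big\}.
\end{equation}
With equal precisions, the admissible condition number is squared. In general neither left- nor right-preconditioning achieves this. It is achieved by minimizing $\|r\|^2+\lambda^2\|P^{-1}r\|^2$ for a suitable scalar $\lambda$, where $r$ is the residual. This norm can itself be evaluated only through the inaccurate solves. Algorithm~\ref{alg} is arranged so that their errors act only as a small change of preconditioner, and neither $u_L$ nor $u_R$ enters the final backward error. We also prove lower bounds showing that the dependence on $\varepsilon_L\varepsilon_R\kappa(P)$ cannot be improved.

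The closest precedents concern symmetric positive definite problems, where the energy norm leads to conditions of the form $u\sqrt{\kappa}\ll1$. See Bj\"orck \cite{Bj} on seminormal equations and McCormick, Benzaken, and Tamstorf \cite{MBT} on multigrid, and also \cite{GY} on inexact preconditioning. Our error model is the multiplicative one used by Dopico and Molera \cite{DM} for rank-revealing decompositions. Balancing two error gains by a scaling is standard in robust control \cite{Doyle}. The orthogonalization borrows from iterated Gram--Schmidt \cite{DGKS} and from randomized Gram--Schmidt \cite{BG}, in which a sketch is recomputed after each update. Collecting errors in a perturbed operator follows \cite{GGL}, and restarting to obtain backward stability follows \cite{EGN}.

Section~\ref{sec:analysis} contains the main theorem, its consequences for the choice of precisions, and the lower bounds. Section~\ref{sec:LU} treats LU preconditioners, and Section~\ref{sec:end} concludes. The rounding error analysis is in Appendix~\ref{app}.

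\begin{algorithm}[t]
\caption{Balanced FGMRES in four precisions}\label{alg}
\textbf{Input:} $A$, $b$, a routine $\Prec(s)\approx P^{-1}s$ that uses precisions $u_L$ and $u_R$, a weight $\lambda>0$, a cycle length $m\le n$, and a tolerance $\tau$. Products with $A$ use precision $u_A$. All other operations use precision $u$.
\begin{algorithmic}[1]
\State $x_0=0$
\For{$i=0,1,2,\dots$} \Comment{cycles}
\State $r=b-Ax_i$; stop if $r=0$
\State $z=\Prec(r)$; $\beta=\|[r;\lambda z]\|$; $v_1=r/\beta$; $z_1=z/\beta$
\For{$k=1,\dots,m$} \Comment{iterations}
\State $V_k=[v_1,\dots,v_k]$; $Z_k=[z_1,\dots,z_k]$; $W_k=[V_k;\lambda Z_k]$
\State $s=Az_k$; $z=\Prec(s)$; $\omega=\|[s;\lambda z]\|$
\Loop
\State $w=[s;\lambda z]$; $a=(W_k^TW_k)^{-1}W_k^Tw$ \Comment{Cholesky}
\State leave the loop if $\|w\|\le u\omega$ or $\|w\|\ge 8\sqrt m\,\|a\|$\label{ln:test}
\State $s=s-V_ka$; $z=\Prec(s)$\label{ln:upd}
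\EndLoop
\State $h_{1:k,k}=$ sum of the vectors $a$ used in line~\ref{ln:upd}, added last to first
\State \textbf{if} $\|w\|\le u\omega$ \textbf{then} $h_{k+1,k}=0$
\State \textbf{else} $h_{k+1,k}=\|w\|$; $v_{k+1}=s/h_{k+1,k}$; $z_{k+1}=z/h_{k+1,k}$
\State $y=\arg\min_y\|\beta e_1-H_ky\|$, where $H_k=(h_{jl})\in\R^{(k+1)\times k}$ \Comment{Givens QR}
\State end the cycle if the minimum is at most $\tau\beta$ \Comment{stopping test}
\EndFor
\State $x_{i+1}=x_i+Z_ky$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Finite precision analysis of balanced FGMRES}\label{sec:analysis}
Throughout, $n\ge2$, $\|\cdot\|$ is the 2-norm, and $\kappa(X)=\|X\|\|X^{-1}\|$. We use the standard model of floating point arithmetic without overflow or underflow \cite{Higham}, and put $\ub=\max\{u,u_A\}$.

We call an output $z=\Prec(s)$ \emph{admissible} if
\begin{equation}\label{eq:model}
z=P^{-1}(s+f)+g,\qquad \|f\|\le\varepsilon_L\|s\|,\qquad \|g\|\le\varepsilon_R\|P^{-1}(s+f)\|,
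\end{equation}
where $0<\varepsilon_L,\varepsilon_R\le1$. The errors may change arbitrarily from call to call. Section~\ref{sec:LU} verifies \eqref{eq:model} for triangular factors. It also holds if $P=Q_1DQ_2$, where $D$ is diagonal and the real orthogonal transforms $Q_j$ are applied with small normwise errors. Both the relative residual and the relative forward error of an admissible $z$ can be far larger than one.

For $\lambda>0$ define
\[
\|s\|_\lambda=\big(\|s\|^2+\lambda^2\|P^{-1}s\|^2\big)^{1/2}.
\]
We use the same symbol for the induced matrix norm. Bounding the two terms separately gives
\begin{equation}\label{eq:interp}
\|X\|_\lambda\le\max\{\|X\|,\ \|P^{-1}XP\|\}.
\end{equation}
The first theorem says that, for every $P$, one of these norms makes the errors as small as any norm can, to within a factor of three.

\begin{theorem}\label{th:norm}
Let $\mu$ be given by \eqref{eq:mu}.
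\begin{enumerate}
\item[(a)] If $\mu\le1/12$ and
\begin{equation}\label{eq:lambda}
\lambda^2=\frac{\varepsilon_R\|P\|}{\varepsilon_L\|P^{-1}\|},
\end{equation}
then every admissible output satisfies $\|Pz-s\|_\lambda\le3\mu\|s\|_\lambda$.
\item[(b)] There are $s\ne0$ and an admissible output $z$ such that $Pz-s=\theta s$ with $\theta\ge\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\xi=\varepsilon_L\varepsilon_R\kappa(P)$. By \eqref{eq:lambda}, both $\varepsilon_L^2\lambda^2\|P^{-1}\|^2$ and $\varepsilon_R^2\|P\|^2/\lambda^2$ equal $\xi$. Hence
\begin{align*}
\|f\|_\lambda&\le(\varepsilon_L^2+\xi)^{1/2}\|s\|\le\sqrt2\,\mu\|s\|_\lambda,\\
\|Pg\|_\lambda&\le(\xi+\varepsilon_R^2)^{1/2}\lambda\|P^{-1}(s+f)\|\le\sqrt2\,\mu\|s+f\|_\lambda .
\end{align*}
Since $Pz-s=f+Pg$ and $2\sqrt2\,\mu+2\mu^2\le3\mu$, part (a) follows.

For (b), taking $f=\varepsilon_Ls$ or $g=\varepsilon_RP^{-1}s$ alone gives $\theta=\varepsilon_L$ or $\theta=\varepsilon_R$. Let $Pq_j=\sigma_jp_j$, $\sigma_1\ge\dots\ge\sigma_n$, be a singular value decomposition. The output
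\[
z=(I+\varepsilon_Rq_1q_n^T)P^{-1}(I+\varepsilon_Lp_np_1^T)s
\]
is admissible. On the span of $p_1$ and $p_n$, the map $s\mapsto Pz$ has the matrix
\[
\begin{bmatrix}1&\varepsilon_R\kappa(P)\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\ \varepsilon_L&1\end{bmatrix},
\]
with determinant $1$ and trace $2+\xi$. Its larger eigenvalue is at least $1+\sqrt\xi$.
\end{proof}

To state the main result, let
\[
B=AP^{-1},\qquad \chi=\max\{\|A\|,\|P\|\}\,\|P^{-1}\|,\qquad
\kh=\max\{1,\|B\|_\lambda\}\,\max\{1,\|B^{-1}\|_\lambda\}.
\]
If $\|P\|\approx\|A\|$, then $\chi\approx\kappa(P)$. By \eqref{eq:interp}, $\kh$ is modest when $AP^{-1}$, $P^{-1}A$, and their inverses have modest norms. The proof is in Appendix~\ref{app}. It discards no higher order terms.

\begin{theorem}\label{th:main}
There is a polynomial $c_0(n)\ge1$ with the following property. Suppose that every call in Algorithm~\ref{alg} satisfies
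\begin{equation}\label{eq:eps}
\|Pz-s\|_\lambda\le\varepsilon\|s\|_\lambda,
\end{equation}
and that
\begin{equation}\label{eq:hyp}
80\,m\,\varepsilon\le1,\qquad \alpha:=c_0(n)\,\ub\,\chi\,\kh\le\tfrac1{10},\qquad \alpha\le\chi\tau\le\tfrac16 .
\end{equation}
Then the computed quantities have these properties.
\begin{enumerate}
\item[(a)] An iteration calls $\Prec$ at most $2+\log u/\log(32m\varepsilon+\alpha)$ times.
\item[(b)] For each cycle there is a matrix $F$ with $\|F\|_\lambda\le\eta:=2\sqrt m\,\varepsilon+\alpha$ such that the following holds. Let
\[
\vartheta_k=\min_{\deg p\le k,\ p(0)=1}\frac{\|p(B(I+F))v_1\|_\lambda}{\|v_1\|_\lambda}
\]
be the relative residual of exact GMRES for $B(I+F)$. If $\vartheta_k\le\tau/2$ for some $k\le m$, the cycle meets its stopping test within $k$ iterations. If $m=n$, the test is always met.
\item[(c)] If the first $i$ cycles meet their stopping tests, then
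\begin{equation}\label{eq:be}
\frac{\|b-Ax_i\|}{\|b\|+\|A\|\|x_i\|}\le2(3\chi\tau)^i+c_0(n)\,\ub .
\end{equation}
\end{enumerate}
In particular, under \eqref{eq:model} and \eqref{eq:lambda} one can take $\varepsilon=3\mu$. The only condition on the precisions of the solves is then $240\,m\,\mu\le1$.
\end{theorem}

Standard GMRES bounds turn (b) into an iteration count. For instance, suppose that $AP^{-1}$ and $P^{-1}A$ have norms at most $a_1$, and that the eigenvalues of their symmetric parts are at least $a_0>a_1\eta$. Then $B$ satisfies the same two bounds in the $\lambda$ inner product, and Elman's estimate \cite{EES} gives
\[
\vartheta_k\le\Big(1-\frac{(a_0-a_1\eta)^2}{a_1^2(1+\eta)^2}\Big)^{k/2}.
\]

As in FGMRES, the only long vectors kept from earlier iterations are those in $V_k$ and $Z_k$, and each iteration uses one product with $A$. The main extra cost is the repeated call to $\Prec$. The proof shows that a third call occurs only if the first subtraction reduces $\|w\|$ by a factor $32m\varepsilon+\alpha$ or smaller.

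\subsection{Comparison with existing bounds}
The bound of \cite{CD} for \eqref{eq:sys} contains terms proportional to $u_L$, the a posteriori quantity $\|Z_k\|\|M_R(x_k-x_0)\|$, and the factor $\min\{\kappa(M_L),\kappa(M_L^{-1}A)\}$. None of these appears in the limiting accuracy in \eqref{eq:be}. The price is a modified orthogonalization and the use of restarts.

For pivoted LU factors one typically has $\kappa(M_R)\approx\kappa(P)$, so the hypothesis of \cite{CD} amounts to $u_R\kappa(P)\ll1$. An explicit splitting with $\kappa(M_L)\approx\kappa(M_R)$ would relax that hypothesis, but would leave $u_L$ in the error bound. The analysis in \cite{GN1} assumes $\|Az_j-v_j\|<1$. Here that residual can be of size $\varepsilon_R\kappa(P)\gg1$, even when $P=A$.

\subsection{Choosing the precisions}
Suppose that $\varepsilon_L\approx u_L$ and $\varepsilon_R\approx u_R$, and ignore factors depending on $m$ and $n$.
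\begin{itemize}
\item $u$ and $u_A$ determine the final accuracy. They must satisfy $\ub\chi\kh\ll1$.
\item $u_L$ and $u_R$ must be small and satisfy $u_Lu_R\kappa(P)\ll1$. Thus the two significands need about $\log_2\kappa(P)$ bits \emph{between them}; see Table~\ref{tab}. This condition does not involve $\kh$.
\item $\lambda$ need only be estimated. If it differs from \eqref{eq:lambda} by a factor at most $K$, the proof of Theorem~\ref{th:norm}(a) applies with $K\mu$ in place of $\mu$. For $\varepsilon_L=\varepsilon_R$ the target is the geometric mean of the extreme singular values of $P$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Limits on $\kappa(P)$, with all constants and problem-dependent factors omitted.}\label{tab}
\begin{tabular}{ll|cc}
$u_L$&$u_R$&better of left and right&Algorithm~\ref{alg}\\\hline
half&half&$2\times10^3$&$4\times10^6$\\
half&single&$2\times10^7$&$3\times10^{10}$\\
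single&single&$2\times10^7$&$3\times10^{14}$
\end{tabular}
\end{table}

\subsection{Forward error}
Under the assumptions of Theorem~\ref{th:main}(c), multiplying the residual bound \eqref{eq:res} by $\|A^{-1}\|$ gives
\[
\frac{\|x-x_i\|}{\|x\|}\le\kappa(A)\big((3\chi\tau)^i+c_0(n)\ub\big).
\]
The limiting bound is that of a backward stable direct solver in precision $\ub$.

\subsection{Left, right, or split: lower bounds}
We have $\|s\|_\lambda=\|M_\lambda^{-1}s\|$ with $M_\lambda=(I+\lambda^2P^{-T}P^{-1})^{-1/2}$. GMRES in this norm is therefore split-preconditioned GMRES for $P=M_\lambda(M_\lambda^{-1}P)$, a splitting that is never formed. The limits $\lambda\to0$ and $\lambda\to\infty$ give right- and left-preconditioning, whose behavior in exact arithmetic is compared in \cite{SMS}. For every $P$, each of these two limits is restricted by a single precision.

\begin{proposition}\label{pr:oneside}
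Let $A=P$, and let all operations outside $\Prec$ be exact. If $\varepsilon_R\kappa(P)\ge2$, there are a right-hand side and admissible outputs for which right-preconditioned FGMRES breaks down without reducing its residual norm. If $\varepsilon_L\kappa(P)\ge2$, the same holds for left-preconditioned GMRES.
\end{proposition}

\begin{proof}
For FGMRES take $b=v_1=(p_1+p_n)/\sqrt2$. Reversing the sign of the $q_1$ component of $P^{-1}v_1$ is a relative change of at most $2/\kappa(P)$. With this output, $Az_1=(p_n-p_1)/\sqrt2=v_2$. An exact second call gives $Az_2=v_2$.

For left-preconditioning take $b=P(q_1+q_n)/\sqrt2$ and an exact initial call, so that $v_1=(q_1+q_n)/\sqrt2$. Reversing the sign of the $p_n$ component of $Av_1$ is a relative change of at most $2/\kappa(P)$. It gives $\Prec(Av_1)=(q_1-q_n)/\sqrt2=v_2$. An exact next call returns $v_2$ again.

In both cases $h_{3,2}=0$ and the first row of $H_2$ vanishes.
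\end{proof}

Such a failure also occurs with rounding to nearest. Take $M_L=I$, $A=M_R=\left[\begin{smallmatrix}1&1\\0&\delta\end{smallmatrix}\right]$ with $\delta=u_R/4$, and $b=(1,1)^T$. Binary back substitution in precision $u_R$ maps both Arnoldi vectors $(\pm1,1)^T/\sqrt2$ to multiples of $(-1,1)^T$. The first residual component therefore remains $1$ when FGMRES breaks down.

Once the product reaches one, the routine may carry no useful information at all.

\begin{theorem}\label{th:black}
Let $n\ge4$. Consider any deterministic algorithm that accesses $A$ only through at most $n-3$ exact products $s\mapsto As$, and $P$ only through any number of calls to $\Prec$. There are a matrix $A=P$ with $\varepsilon_L\varepsilon_R\kappa(P)=1$, a vector $b\neq0$, and admissible outputs for which the returned vector $\widehat x$ satisfies $\|b-A\widehat x\|\ge\|b\|$.
\end{theorem}

\begin{proof}
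Let $\delta=\varepsilon_L\varepsilon_R$, $b=e_1$, and $A=P=\operatorname{diag}(Q,\delta)$, with $Q$ orthogonal of order $n-1$. For $s=[s';s_n]$ choose $f=\pm\varepsilon_L\|s\|e_n$, with the sign of $s_n$ and with a plus sign if $s_n=0$. Then
\[
P^{-1}(s+f)=[Q^Ts';z_n],\qquad |z_n|\ge\|s\|/\varepsilon_R.
\]
So $z=[0;z_n]$ is admissible, and it does not depend on $Q$.

The rest is the adversary argument behind the cyclic shift example of \cite{NRT}. Regard $\widehat x$ as one more query to $A$. The first $n-1$ components of the queries span a space of dimension at most $n-2$. As the queries arrive, define $Q$ on that space as an isometry into the orthogonal complement of $e_1$ in $\R^{n-1}$. Finally extend $Q$ to an orthogonal matrix. Then $A\widehat x$ is orthogonal to $b$.
\end{proof}

\section{Example: LU preconditioner}\label{sec:LU}
Let $P=LU$ be a computed factorization, with permutations absorbed in $A$. We round $L$ to precision $u_L$ and $U$ to precision $u_R$, and perform the substitutions in those precisions. Here $P$ denotes the product \emph{before} this rounding. It need not be retained.

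By \cite[Theorem 8.5]{Higham}, allowing also for the rounding of the factors and right-hand sides,
\begin{equation}\label{eq:comp}
(L+\Delta_L)y=s,\quad (U+\Delta_R)z=y,\qquad |\Delta_L|\le\gamma_L|L|,\quad|\Delta_R|\le\gamma_R|U|,
\end{equation}
where $\gamma_L=(n+2)u_L/(1-(n+2)u_L)$, and likewise for $\gamma_R$. Consequently
\[
z=(I+U^{-1}\Delta_R)^{-1}P^{-1}(I+\Delta_LL^{-1})^{-1}s .
\]
Thus \eqref{eq:model} holds with
\begin{equation}\label{eq:epsLU}
\varepsilon_L=2\gamma_L\big\||L||L^{-1}|\big\|,\qquad \varepsilon_R=2\gamma_R\big\||U^{-1}||U|\big\|,
\end{equation}
provided these numbers are at most one.

The two norms in \eqref{eq:epsLU} depend only on the unit triangular factors, and not on the pivots. With pivoting they are usually moderate, although this is not guaranteed. In the dense experiments of \cite{CD}, their sum stays between $2.7\times10^3$ and $4.1\times10^3$ while $\kappa(A)$ ranges from $10$ to $10^{10}$.

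\subsection{Half the digits of the factorization}
Write $P=A+E$ with $\|E\|\le\varepsilon_f\|A\|$ and $0<\varepsilon_f\le1$, and set
\[
\phi=\varepsilon_f\|A\|\|P^{-1}\|.
\]
If $\varepsilon_f\kappa(A)\le1/2$, then $\phi\le1$. For larger $\kappa(A)$, we can control $\phi$ by modifying tiny pivots, in the spirit of \cite{ADGP}. Let $U=DU_1$ with $U_1$ unit triangular, and let the original factorization error be at most $\varepsilon_0\|A\|$. Raise the modulus of every pivot below $\varepsilon_0\|A\|$ to that value. We may then take $\varepsilon_f=\varepsilon_0(1+\|L\|\|U_1\|)$, and
\[
\phi\le(1+\|L\|\|U_1\|)\|L^{-1}\|\|U_1^{-1}\|,
\]
whatever $\kappa(A)$ is.

\begin{corollary}\label{cor:LU}
With $\varepsilon_L,\varepsilon_R\le1$ given by \eqref{eq:epsLU}, we have
\begin{equation}\label{eq:muLU}
\mu\le\max\Big\{\varepsilon_L,\ \varepsilon_R,\ \big(2(1+\phi)\,\varepsilon_L\varepsilon_R\min\{\kappa(A),\varepsilon_f^{-1}\}\big)^{1/2}\Big\}.
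\end{equation}
Let $\ell$ be the number of singular values of $A$ below $9\varepsilon_f\|A\|$. Choose $\lambda$ by \eqref{eq:lambda} and
\[
m=\min\Big\{n,\ \Big\lceil2\ell\log_3\big(4(1+\phi)(1+\varepsilon_f\kappa(A))\big)+\log_3(2/\ub)\Big\rceil\Big\}.
\]
Assume that
\[
240(1+\phi)m\mu\le1\qquad\text{and}\qquad 40c_0(n)(1+\phi)^3\,\ub\,\kappa(A)\le1.
\]
Then $\alpha\le4c_0(n)(1+\phi)^2\ub\kappa(A)\le1/10$. For every $\tau$ allowed by \eqref{eq:hyp}, all cycles of Algorithm~\ref{alg} meet their stopping tests, and \eqref{eq:be} holds.
\end{corollary}

\begin{proof}
By \eqref{eq:interp},
\[
\|I-B\|_\lambda\le\phi,\qquad \|B^{-1}\|_\lambda\le1+\varepsilon_f\kappa(A).
\]
Also $\kappa(P)\le\chi\le2\|A\|\|P^{-1}\|$, and $\|A\|\|P^{-1}\|=\phi/\varepsilon_f\le(1+\phi)\kappa(A)$. These inequalities give \eqref{eq:muLU} and $\chi\kh\le4(1+\phi)^2\kappa(A)$. Theorem~\ref{th:main} therefore applies with $\varepsilon=3\mu$, and
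\[
\|BF\|_\lambda\le(1+\phi)\eta\le\tfrac1{40}+\tfrac1{10}=\tfrac18 .
\]
It remains to bound $\vartheta_m$ when $m<n$.

Let $\Pi$ be the orthogonal projector onto the left singular vectors of $P$ whose singular values are at least $8\varepsilon_f\|A\|$. By Weyl's inequality, $I-\Pi$ has rank at most $\ell$. Put $K=\Pi EP^{-1}\Pi$. Since $P^{-1}\Pi P$ is also an orthogonal projector, both $\|K\|$ and $\|P^{-1}KP\|$ are at most $1/8$. Moreover, $I-B-K$ has rank at most $2\ell$. Hence $T=B(I+F)$ is the identity, plus a matrix of $\lambda$-norm at most $1/4$, plus a matrix of rank at most $2\ell$.

We now use the determinant argument of Moret \cite{Moret}, with singular values taken in the $\lambda$ inner product. If exact GMRES has terminated by step $k$, then $\vartheta_k=0$. Otherwise, let $H$ be the $(k+1)\times k$ Hessenberg matrix of the exact Arnoldi process for $T$. Then
\[
\vartheta_k=\frac{\prod_{j\le k}h_{j+1,j}}{\det(H^TH)^{1/2}}\le\prod_{j\le k}\sigma_j(I-T)\,\sigma_j(T^{-1}).
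\]
Indeed, the numerator is a $k\times k$ minor of $T-I$ in an orthonormal basis. The denominator is at least the product of the $k$ smallest singular values of $T$.

For $j>2\ell$ the $j$th factor is at most $\frac14\cdot\frac43$. Every factor is at most $\frac87(1+\phi)(1+\varepsilon_f\kappa(A))$. Thus
\[
\vartheta_m\le\big(4(1+\phi)(1+\varepsilon_f\kappa(A))\big)^{2\ell}\,3^{-m}\le\ub/2\le\tau/2 .\qedhere
\]
\end{proof}

Suppose the factorization is computed in precision $u_f$. Up to factors depending on $n$ and on the conditioning of the unit triangular factors, it is enough that $u_f$, $u_L$, and $u_R$ be small and that
\[
u_Lu_R\ll\max\{u_f,\ 1/\kappa(A)\},\qquad \ub\,\kappa(A)\ll1 .
\]
In this sense the factors need only half the digits with which they were computed. This remains true when $u_f\kappa(A)\gg1$, and no precision higher than $u$ is required.

Theorem~\ref{th:norm} also applies to ordinary iterative refinement. With exact residuals and updates, a step maps $r$ to $(I-B)r-B(Pz-r)$. If $\mu\le1/12$, it multiplies $\|r\|_\lambda$ by at most $\phi+3\mu(1+\phi)$. The familiar requirement $u_f\kappa(A)\ll1$ thus concerns the factorization. For the solves it is replaced by $u_Lu_R\kappa(A)\ll1$, again up to the factors in \eqref{eq:epsLU}.

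\subsection{Sharpness under rounding to nearest}
The errors in Theorem~\ref{th:black} are chosen by an adversary. For Krylov methods, merely storing the factors produces the same threshold. The following result covers every splitting of the stored preconditioner, because all splittings draw their iterates from the same space.

\begin{theorem}\label{th:round}
Let $n=2p\ge4$, and let $u_L$ and $u_R$ be binary precisions. There are a matrix $A=LU$ and a vector $b\ne0$ with
\[
\kappa(A)\le\frac{900}{u_Lu_R},\qquad \big\||L||L^{-1}|\big\|\le3,\qquad\big\||U^{-1}||U|\big\|\le3,
\]
such that the following holds. Let $\widetilde P=\widetilde L\widetilde U$, where the factors are rounded to nearest in precisions $u_L$ and $u_R$. For $k<p$, every $\widehat x$ in the Krylov space $\mathcal K_k(\widetilde P^{-1}A,\widetilde P^{-1}b)$ satisfies $\|b-A\widehat x\|\ge\|b\|/2$.
\end{theorem}

\begin{proof}
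Let $C$ be the cyclic shift of order $p$. Put $a_L=u_L/4$, $a_R=u_R/4$, $\delta=a_La_R/8$, and
\[
L=\begin{bmatrix}I&0\\(1-a_L)C&I\end{bmatrix},\qquad
U=\begin{bmatrix}I&(1-a_R)I\\0&\delta I\end{bmatrix},\qquad
b=\begin{bmatrix}0\\e_1\end{bmatrix}.
\]
The unit triangular factors have condition numbers below $2.62$, so $\kappa(A)\le7/\delta$. The other two bounds are immediate. Rounding replaces $1-a_L$ and $1-a_R$ by $1$. Therefore $\widetilde L^{-1}A\widetilde U^{-1}=T(C)$, where
\[
T(\zeta)=\begin{bmatrix}1&-8/a_L\\-a_L\zeta&1+8\zeta\end{bmatrix}.
\]
The residual is $\widetilde L\,q(T(C))b$ for a polynomial $q$ with $q(0)=1$ and degree at most $k$. Write $q(T(\zeta))e_2=\sum_{j\le k}f_j\zeta^j$. The vectors $C^je_1$, $0\le j<p$, are orthonormal, so
\[
R^2:=\|q(T(C))b\|^2=\sum_j\|f_j\|^2.
\]
For $|\omega|=1$ put $\zeta=(\omega+\omega^{-1}-2)/8\in[-\frac12,0]$. Then $\omega$ is an eigenvalue of $T(\zeta)$, with left eigenvector $(a_L(\omega^{-1}-1)/8,\,1)$ of norm at most $1.01$. By the Cauchy--Schwarz inequality,
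\[
|q(\omega)|\le1.01\,(1-\zeta^2)^{-1/2}R\le1.17R .
\]
The maximum principle gives $R\ge1/1.17$. Since $\sigma_{\min}(\widetilde L)>0.61$, the result follows.
\end{proof}

\subsection{A componentwise criterion}
The model \eqref{eq:model} ignores the scaling and sparsity of particular factors. In the finer model \eqref{eq:comp}, the threshold for each pair of factors is given, to within a factor of order $n$, by the spectral radius $\varrho$ of
\[
N=\begin{bmatrix}\gamma_L|L^{-1}||L|&\gamma_R|U|\\ \gamma_L|P^{-1}||L|&\gamma_R|U^{-1}||U|\end{bmatrix}.
\]
The off-diagonal blocks alone have spectral radius $\big(\gamma_L\gamma_R\,\rho(|P^{-1}||L||U|)\big)^{1/2}$, so the precisions again appear as a product.

\begin{theorem}
Let $L$ and $U$ be any nonsingular matrices, and let $P=LU$. If $\varrho<\varrho'<1$, there is a norm $\|\cdot\|_*$ in which every solution of \eqref{eq:comp} satisfies
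\[
\|Pz-s\|_*\le\frac{\varrho'}{1-\varrho'}\|s\|_* .
\]
If $\varrho\ge24n$, then \eqref{eq:comp} has a solution with $Pz=-s\ne0$. Hence, for $A=P$ and exact residuals and updates, refinement converges under \eqref{eq:comp} if $\varrho<1/2$, and can diverge if $\varrho\ge24n$.
\end{theorem}

\begin{proof}
Put $Js=[L^{-1}s;P^{-1}s]$ and $w=[y;z]$. From $Ly-s=-\Delta_Ly$ and $Pz-s=-\Delta_Ly-L\Delta_Rz$ we obtain
\[
|w-Js|\le N|w|,\qquad |J(Pz-s)|\le N|w| .
\]
Choose a positive vector $d$ with $Nd\le\varrho'd$, and let $\|w\|_d=\max_j|w_j|/d_j$. Set $\|s\|_*=\|Js\|_d$. The first inequality gives $\|w\|_d\le\|s\|_*/(1-\varrho')$, and the second then gives the claimed bound.

For the converse we use Rump's theorem \cite{Rump}. If $K$ is nonsingular of order $\nu$, $\mathcal E\ge0$, and $\rho(|K^{-1}|\mathcal E)>(3+2\sqrt2)\nu$, then $K+\Delta$ is singular for some real $\Delta$ with $|\Delta|\le\mathcal E$. Take
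\[
K=\begin{bmatrix}L&-P\\I&U\end{bmatrix},\qquad
K^{-1}=\frac12\begin{bmatrix}L^{-1}&I\\-P^{-1}&U^{-1}\end{bmatrix},\qquad
\mathcal E=\begin{bmatrix}\gamma_L|L|&0\\0&\gamma_R|U|\end{bmatrix}.
\]
Then $|K^{-1}|\mathcal E=N/2$, and the theorem applies with $\nu=2n$. A nonzero null vector $[-y;z]$ of $K+\Delta$ satisfies $(U+\Delta_R)z=y$ and $(L+\Delta_L)y=-Pz$, with $z\ne0$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
Under \eqref{eq:model}, the precision that a preconditioner needs is governed by $\varepsilon_L\varepsilon_R\kappa(P)$. Left- and right-preconditioning each place the whole condition number on one of the two precisions. A single scalar weight distributes it between them. Under \eqref{eq:hyp} and with sufficiently long cycles, Algorithm~\ref{alg} then reaches a backward error that depends only on $u$ and $u_A$.

The analysis is worst case, and its constants are pessimistic. The upper and lower thresholds differ by factors depending on the cycle length. The lower bounds concern black-box methods and Krylov methods with a fixed stored preconditioner, so they do not exclude nested schemes that use individual blocks of the factors. We report no numerical experiments. Whether the reduced storage also saves time, given the additional calls to the preconditioner, remains to be measured.

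\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app}
All vectors below are the computed ones. The letter $c$ denotes polynomials in $n$, and $\delta$ denotes quantities bounded by $c\,\ub\chi\kh$. Only finitely many such polynomials occur, and none depends on the iteration or cycle. We choose $c_0(n)$ so large that every $\delta$ is at most $\alpha/(1000n)$.

Put
\[
\Theta=[I;\lambda P^{-1}],\qquad t=\|\Theta\|=(1+\lambda^2\|P^{-1}\|^2)^{1/2},\qquad
\nu_\pm=\max\{1,\|B^{\pm1}\|_\lambda\}.
\]
Thus $\|s\|_\lambda=\|\Theta s\|$ and $\kh=\nu_+\nu_-$. Since $\|Pz\|_\lambda\ge t\|z\|/\|P^{-1}\|$, all vectors $s$ and $z$ satisfy
\begin{equation}\label{eq:conv}
\|s\|_\lambda\le t\|s\|,\qquad
\max\{\|A\|,\|P\|\}\|z\|\le\frac\chi t\|Pz\|_\lambda,\qquad
\|s\|\le\frac\chi t\|s\|_\lambda .
\end{equation}
Taking $z=A^{-1}s$ shows that $\kappa(A)\le\chi\nu_-$. For $w=[s;\lambda z]$ we also have
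\begin{equation}\label{eq:w}
\|w-\Theta s\|=\lambda\|z-P^{-1}s\|\le\|Pz-s\|_\lambda .
\end{equation}
In particular, if $z=\Prec(s)$, then $(1-\varepsilon)\|s\|_\lambda\le\|w\|\le(1+\varepsilon)\|s\|_\lambda$.

\subsection{Stage 1: Orthogonalization}
Each pair $(v_j,z_j)$ is an input and output of $\Prec$, divided by the computed $\|w\|$. By \eqref{eq:conv}, the rounding errors in this division change $v_j$ and $Pz_j$ by at most $\delta$ in the $\lambda$-norm. Hence
\begin{equation}\label{eq:col}
\|Pz_j-v_j\|_\lambda\le\varepsilon':=\frac{\varepsilon}{1-\varepsilon}+\delta\le\frac1{70m}.
\end{equation}
We prove by induction that every basis formed in a cycle satisfies
\begin{equation}\label{eq:gram}
\|W_k^TW_k-I\|\le\tfrac14 .
\end{equation}
This is clear for $k=1$. Given \eqref{eq:gram}, the singular values of $W_k$ lie in $[0.866,1.119]$. By \eqref{eq:w} and \eqref{eq:col}, $\|\Theta V_k-W_k\|\le\sqrt k\,\varepsilon'$. Since $k\le m+1$,
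\begin{equation}\label{eq:V}
0.8\|y\|\le\|V_ky\|_\lambda\le1.2\|y\|\quad\text{for all }y,\qquad \|V_k\|\le1.2\chi/t .
\end{equation}
The normal equations are well conditioned, so the computed coefficient vector satisfies
\[
\|a-W_k^\dagger w\|\le cu\|w\|,\qquad \|a\|\le1.16\|w\|.
\]

Consider one execution of line~\ref{ln:upd}, and mark the new $s$, $w$, and $a$ with a prime. By \eqref{eq:conv} and \eqref{eq:V},
\begin{equation}\label{eq:upd}
s'=s-V_ka+e,\qquad \|e\|\le cu(\chi/t)\|w\| .
\end{equation}
Let $w_\perp=(I-W_kW_k^\dagger)w$. Then
\[
\Theta s'-w_\perp=(\Theta s-w)+(W_k-\Theta V_k)a+W_k(W_k^\dagger w-a)+\Theta e .
\]
The norm of this vector is at most $\big((1+1.16\sqrt m)\varepsilon'+\delta\big)\|w\|$. In particular $\|s'\|_\lambda\le1.04\|w\|$. Applying \eqref{eq:w} to the new call gives
\[
\|w'-w_\perp\|\le(3.2\sqrt m\,\varepsilon'+\delta)\|w\|,\qquad \|w'\|\le1.1\|w\| .
\]
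Because $W_k^\dagger w_\perp=0$, it follows that $\|a'\|\le(3.8\sqrt m\,\varepsilon'+\delta)\|w\|$.

If the loop is not left at the next test, then $\|w'\|\le(1+cu)8\sqrt m\|a'\|$, and so
\begin{equation}\label{eq:shrink}
\|w'\|\le(32m\varepsilon+\alpha)\|w\|\le\tfrac12\|w\| .
\end{equation}
The same inequality holds for the computed norms. The loop is left once $\|w\|\le u\omega$, and this proves (a).

If a new column $w_{k+1}$ is formed, the second condition in line~\ref{ln:test} held. Since $W_k^Tw=W_k^TW_kW_k^\dagger w$,
\[
\|W_k^Tw_{k+1}\|\le\frac{5}{32\sqrt m}+cu .
\]
The corresponding bound holds for each earlier column, and all columns have norm within $cu$ of one. Thus
\[
\|W_{k+1}^TW_{k+1}-I\|_F\le\frac{5\sqrt2}{32}+cu<\frac14,
\]
which completes the induction. By \eqref{eq:V}, $V_k$ always has full column rank. If iteration $n$ is reached, it must therefore end with $h_{n+1,n}=0$.

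\subsection{Stage 2: An exact relation for a nearby preconditioner}
When $h_{k+1,k}=0$, we interpret $V_{k+1}$ as $V_k$ and omit the last row of $H_k$. Define $f_1,\dots,f_k$ by
\begin{equation}\label{eq:arn}
AZ_k=V_{k+1}H_k+[f_1,\dots,f_k].
\end{equation}
We have $\|Pz_j\|_\lambda\le1.22$. By \eqref{eq:conv}, the error in the product $Az_j$ is at most $c\ub\chi/t$ in the 2-norm. It follows that $\omega\le2\nu_+$.

By \eqref{eq:shrink}, the norms of the successive vectors $w$, except possibly the last, decrease geometrically. The errors \eqref{eq:upd} therefore sum to at most $cu\nu_+\chi/t$. For the same reason, adding the vectors $a$ from last to first incurs an error of at most $cu\nu_+$, which is then multiplied by $V_j$. Normalizing the last $s$, or discarding it when $\|w\|\le u\omega$, contributes at most $cu\nu_+\chi/t$. Altogether,
\begin{equation}\label{eq:f}
\|f_j\|\le c\,\ub\,\nu_+\chi/t,\qquad \|B^{-1}f_j\|_\lambda\le\delta .
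\end{equation}

Let $K$ be the last iteration of the cycle, and let $G$ have columns $Pz_j-v_j-B^{-1}f_j$ for $j\le K$. Set
\[
F=G(\Theta V_K)^\dagger\Theta.
\]
Then $FV_K=G$. By \eqref{eq:col}, \eqref{eq:V}, and \eqref{eq:f},
\[
\|F\|_\lambda\le1.25\sqrt m\,(\varepsilon'+\delta)\le\eta\le\tfrac18 .
\]
With $T=B(I+F)$, relation \eqref{eq:arn} becomes
\begin{equation}\label{eq:exact}
TV_k=V_{k+1}H_k,\qquad k\le K .
\end{equation}
The entries $h_{j+1,j}$ with $j<K$ are nonzero, so the range of $V_k$ is $\mathcal K_k(T,v_1)$.

\subsection{Stage 3: Least squares}
Equations \eqref{eq:V} and \eqref{eq:exact} imply
\[
\|H_k\|\le2\nu_+,\qquad\sigma_{\min}(H_k)\ge\frac1{2\nu_-},\qquad
\min_y\|\beta e_1-H_ky\|\le1.5\,\beta\,\vartheta_k .
\]
Givens QR is exact for data with normwise relative perturbations at most $cu$, and so is the subsequent triangular solve \cite[Chapters 8, 19, and 20]{Higham}. Hence the computed $y$ satisfies $\|y\|\le c\nu_-\beta$. The computed minimum differs from the exact minimum, and from $\|\beta e_1-H_ky\|$, by at most $cu\kh\beta\le\tau\beta/10$.

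The stopping test is therefore met if $\vartheta_k\le\tau/2$. It is also met if $h_{k+1,k}=0$, since the exact minimum is then zero. Together with the end of Stage 1, this proves (b).

\subsection{Stage 4: The correction and the restarts}
Suppose the test is met at iteration $k$, and let $d=Z_ky+e$ be the computed correction. By \eqref{eq:conv}, $\|Ae\|\le cu(\chi/t)\|y\|$. By \eqref{eq:arn},
\[
r-Ad=(r-\beta v_1)+V_{k+1}(\beta e_1-H_ky)-[f_1,\dots,f_k]y-Ae .
\]
We have $\beta\le1.02\,t\|r\|$ and $\|\beta e_1-H_ky\|\le1.1\tau\beta$. By \eqref{eq:V}, the second term has norm at most $1.35\chi\tau\|r\|$. By \eqref{eq:f} and the bound on $y$, the other terms total at most $\delta\|r\|$. Thus
\[
\|r-Ad\|\le2\chi\tau\|r\| .
\]
This is a contraction in the 2-norm, and it does not involve $\varepsilon$.

Let $r_i=b-Ax_i$ be the true residual. Including the errors in forming $r$ and $x_{i+1}$ gives
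\[
\|r_{i+1}\|\le2\chi\tau\|r_i\|+c\ub\big(\|b\|+\|A\|\|x_i\|+\|A\|\|x_{i+1}\|\big).
\]
Now $\|b\|\le\|A\|\|x\|$ and $\|A\|\|x_j\|\le\|A\|\|x\|+\kappa(A)\|r_j\|$. Also $c\ub\kappa(A)\le\delta\le\chi\tau/1000$. Therefore
\[
\|r_{i+1}\|\le3\chi\tau\|r_i\|+c\ub\|A\|\|x\|.
\]
Since $3\chi\tau\le1/2$ and $r_0=b$,
\begin{equation}\label{eq:res}
\|r_i\|\le(3\chi\tau)^i\|b\|+c\ub\|A\|\|x\| .
\end{equation}
Finally, substitute $\|A\|\|x\|\le\|A\|\|x_i\|+\kappa(A)\|r_i\|$ and absorb the last term on the left. This gives \eqref{eq:be}. \qed

\end{document}
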